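# Sharp stability conditions for minimum-volume and minimum-trace ellipsoidal state estimation of LTV systems with sporadic measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recursive ellipsoidal estimator of Becis-Aubry [1], for linear time-varying systems with bounded matrices and a bounded number of noise generators and scalar measurements per step. For the minimum-volume and minimum-trace versions, the size bounds of [1] may grow exponentially with time. They are replaced here by bounds that are uniform in time, without modifying the algorithm.

Uniform observability through the two-sided measurements suffices for every combination of the two criteria, without invertibility or controllability. The volume correction also tolerates unobservable modes that decay faster than an explicit rate, and this rate is sharp. The trace correction has no such margin in general. However, if the system is uniformly controllable and all measurements are strips of widths bounded above and below, the all-trace estimator is bounded if and only if the system is uniformly detectable.

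In all these stable cases the estimation error is exponentially input-to-state stable (ISS), provided that the noise bounds stay bounded and the process noise bound does not fade. Active one-sided constraints count as inputs. The third criterion of [1], for which ISS is asserted there, ensures neither ISS nor boundedness.

## 1 Notations and definitions

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B$ the Euclidean unit ball of $\mathbb R^n$, and $\mathbf i_1,\dots,\mathbf i_n$ the canonical basis. The Minkowski sum is $\oplus$, and $S^\dagger$ is the Moore–Penrose inverse. Matrix inequalities are in the semidefinite order.

2. For $S\ge0$, let $\mathcal E(c,S):=c+S^{1/2}\mathcal B$ and $\mathcal E(S):=\mathcal E(0,S)=\{Su: u^TSu\le1\}$. The support function of $\mathcal E(S)$ is $\sqrt{u^TSu}$, so $\mathcal E(S+S')\subset\mathcal E(S)\oplus\mathcal E(S')$.

3. $\rho(S):=\sqrt{\operatorname{tr}S}$ lies between the largest semi-axis of $\mathcal E(S)$ and $\sqrt n$ times that semi-axis. When an update turns $S$ into $S_+$, we write $\rho:=\rho(S)$ and $\rho_+:=\rho(S_+)$.

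4. For $e$ in the range of $S$, $\mathcal V_S(e):=e^TS^\dagger e$. It is the least $V\ge0$ such that $(u^Te)^2\le V\,u^TSu$ for all $u$. Hence $\mathcal V_{ASA^T}(Ae)\le\mathcal V_S(e)$ for every matrix $A$.

5. $\Phi_{k,j}:=A_{k-1}\cdots A_j$ for $k>j$, and $\Phi_{j,j}:=I$.

## 2 Problem formulation

The model is that of [1]:
$$x_k=A_{k-1}x_{k-1}+B_{k-1}\tau_{k-1}+R_{k-1}w_{k-1},\qquad \|w_k\|_\infty\le1,\qquad x_0\in\mathcal E(\hat x_0,S_0),\tag{1}$$
$$\underline y_{k,i}\le f_{k,i}^Tx_k\le\bar y_{k,i},\qquad i=1,\dots,p_k.\tag{2}$$
Here $S_0>0$, the input $\tau_k$ is known, and $p_k$ may be zero. The columns of $R_k$ are called *generators*.

A measurement is *two-sided* if both its bounds are finite, and *one-sided* otherwise. A two-sided measurement has half-width $\gamma:=(\bar y-\underline y)/2$, which is zero for an equality. The columns of $F_k$ are the vectors $f_{k,i}$ of the two-sided measurements at time $k$.

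**Assumptions 2.1.** Throughout the paper:

1. the data come from a trajectory satisfying (1)–(2);
2. $\|A_k\|\le a$ for some $a\ge1$, and the measurements are scaled so that $\|f_{k,i}\|\le1$;
3. $R_k$ has at most $m$ columns, and $p_k\le p$.

The estimator returns $\mathcal E(\hat x_k,S_k)$, where $S_k$ is the product $\varsigma_kP_k$ of [1]. Let $\rho_k:=\rho(S_k)$ and $\tilde x_k:=x_k-\hat x_k$. Two noise levels are used.

- The *assumed level* $b_k$ is the largest of the norms of the columns of $R_{k-1}$ and of the half-widths at time $k$.
- The *actual level* $\eta_k\in[0,1]$ is the largest of $\|w_{k-1}\|_\infty$ and of the numbers $|v|$ attached to the measurements at time $k$. For a strip, $v:=(f^Tx_k-\frac12(\bar y+\underline y))/\gamma$. For an equality, $v:=0$. For a one-sided measurement, $v:=0$ if its halfspace contains the current ellipsoid, and $v:=1$ otherwise.

Let $q\ge2$ be an integer such that every shape matrix computed during the run has rank at most $1$ or at least $q$, and set
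$$\kappa:=(1-1/q)^{-1/2}\le\sqrt2 .$$
The value $q=2$ is always admissible. So is $q=n\ge2$ when the ellipsoids never degenerate.

The main result of [1], Theorem 5.4, assumes invertible $A_k$, uniform controllability and sporadic observability. Its points 3 and 4 bound the volume and the trace by products of $k$ factors, which may grow exponentially. Its point 1 (bounded axes for all weights) and its point 2 (ISS for one particular weight) do not hold as stated, cf. Remark 5.3.

**Aims 2.2.** For the weight rules of [1], we seek

1. a bound on $\rho_k$ that is uniform in time and forgets $\rho_0$;
2. an ISS estimate for $\tilde x_k$ in terms of the actual noise;
3. examples that mark the limits of these properties.

## 3 Time update (prediction stage)

After $S$ is replaced by $ASA^T$, each generator $r\ne0$ is absorbed by
$$S_+:=\frac{S}{1-t}+\frac{rr^T}{t},\qquad 0<t<1.\tag{3}$$
In the notation of [1], $t=\mu/(1+\mu)$. The *volume prediction* chooses $t$ to minimize the pseudo-determinant of $S_+$. The *trace prediction* minimizes its trace. If $S=0$, then $S_+:=rr^T$ and $t:=1$.

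The next lemma limits how far $\mathcal E(S_+)$ can exceed the exact sum.

**Lemma 3.1.**

1. The trace prediction gives $\rho_+=\rho+\|r\|$, $\;t=\|r\|/\rho_+$ and
$$\mathcal E(S_+)\subset\mathcal E(S)\oplus(2\rho\|r\|+\|r\|^2)^{1/2}\mathcal B .$$
2. The volume prediction gives $\mathcal E(S_+)\subset\kappa\,\mathcal E(S)\oplus\sqrt n\,[-r,r]$.
3. Both give $t\ge\|r\|/(\sqrt n\rho_+)$ and $\rho_+\le\sqrt2\rho+\sqrt n\|r\|$. For $e$ in the range of $S$ and $w\in\mathbb R$, both satisfy
$$\mathcal V_{S_+}(e+rw)\le(1-t)\mathcal V_S(e)+tw^2 .$$

**Proof.** cf. Appendix A. ∎

## 4 Measurement update (correction stage)

### 4.1 Ellipsoid bounding the intersection

Consider $\mathcal E(c,S)$ and one measurement $(f,\underline y,\bar y)$, and let $\theta:=f^TSf$. Nothing is changed if $\theta=0$, so assume $\theta>0$.

The interval $[\underline y,\bar y]$ is first clipped to $[f^Tc-\sqrt\theta,f^Tc+\sqrt\theta]$, following [2]. Write the result as $f^Tc+\sqrt\theta\,[d-g,d+g]$. Then $g\ge0$ and $|d|+g\le1$. For a two-sided measurement, $g\sqrt\theta\le\gamma$.

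With $\varphi:=Sf/\sqrt\theta$ and $S_\perp:=S-\varphi\varphi^T\ge0$, the update given by the theorems of [1, §4] is
$$c_+:=c+\beta d\varphi,\qquad S_+:=\sigma\big(S_\perp+(1-\beta)\varphi\varphi^T\big),\qquad \sigma:=1+\beta\Big(\frac{g^2}{1-\beta}-d^2\Big),\tag{4}$$
where $0\le\beta<1$.

### 4.2 Optimal values for the parameter $\beta$

The *volume correction* and the *trace correction* minimize the pseudo-determinant and the trace of $S_+$, respectively. In two *degenerate cases* the intersection is itself an ellipsoid, and both corrections return it, with $c_+=c+d\varphi$:

- if $g=0$, then $S_+=(1-d^2)S_\perp$;
- if $S_\perp=0$, then $S_+=g^2S$.

The third rule of [1] minimizes $\sigma$. It gives $\beta_\varsigma=1-g/|d|$ if $|d|>g$, and $\beta_\varsigma=0$ otherwise.

Recursions of this type go back to Schweppe [3]. The volume and trace corrections are due to Fogel and Huang [4], and were developed for state estimation in [5, 6]. The third criterion comes from Dasgupta and Huang [7]. It was adopted in [8, 9, 1] with a view to ISS.

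Nazin [10] studied the limiting behaviour of ellipsoidal estimates without measurements. Boundedness under detectability conditions is known for other filters, based on zonotopes [11] or, for time-invariant systems, on constrained zonotopes [12]. For the three criteria above, [1, §4.3] describes convergence in state estimation as open.

**Lemma 4.1.** The bounds below that involve $\gamma$ concern two-sided measurements. The others hold for all measurements.

1. The volume correction gives $S_+\le\kappa^2S$ and $f^TS_+f\le n\gamma^2$.
2. The trace correction gives $\rho_+\le\rho$, $\;f^TS_+f\le\gamma\rho$ and, for every $K>0$,
$$\mathcal E(S_+)\subset K\,\mathcal E(S)\oplus\frac{\rho}{2K}\mathcal B.\tag{5}$$

**Proof.** cf. Appendix B.1. ∎

The trace correction may stretch a short axis by an arbitrarily large factor. Inclusion (5) says that this axis nevertheless remains short compared with $\rho$.

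**Lemma 4.2.** Let the true state $x$ belong to $\mathcal E(c,S)$. Both corrections give
$$\mathcal V_{S_+}(x-c_+)\le\max\{\mathcal V_S(x-c),\,v^2\}.$$

**Proof.** cf. Appendix B.2. ∎

### 4.3 Further properties of the trace correction

The first lemma concerns corrections that do not reduce the trace by a large factor.

**Lemma 4.3.** Apply the trace correction to a strip with $\gamma\ge\underline\gamma>0$. Suppose that $\rho_+^2\ge\varepsilon\rho^2$, where $0<\varepsilon\le1$.

1. If $S\ge sW$, with $s\ge1$ and $0\le W\le\bar wI$, then $S_+\ge c_1\sqrt s\,W$. The constant $c_1\in(0,1]$ depends only on $\varepsilon,\underline\gamma,\bar w$.
2. If $g<\sqrt\varepsilon$, then $S_+\le\dfrac{1+g}{1-g/\sqrt\varepsilon}\,S$.

**Proof.** cf. Appendix B.3. ∎

The second lemma shows that the stretching allowed by (5) does occur.

**Lemma 4.4.** Let $S=\operatorname{Diag}(X^2,Y^2)$ with $X,Y>0$, let $f$ be parallel to $\mathbf i_1$, and suppose that $g\ge\frac14$ and $g^2+d^2\le\frac58$. The trace correction gives $S_+=\operatorname{Diag}(X_+^2,Y_+^2)$ with
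$$X/4\le X_+\le X,\qquad XY/8\le Y_+^2\le Y^2+XY.$$

**Proof.** cf. Appendix B.4. ∎

## 5 Algorithm properties and stability analysis

### 5.1 The overall state estimation algorithm

Starting from $(c,S)=(\hat x_0,S_0)$, the estimator performs the following steps at each time $k\ge1$.

1. Set $c\leftarrow A_{k-1}c+B_{k-1}\tau_{k-1}$ and $S\leftarrow A_{k-1}SA_{k-1}^T$.
2. Apply (3) to each nonzero column of $R_{k-1}$.
3. Apply the correction to each measurement of time $k$.
4. Return $(\hat x_k,S_k):=(c,S)$.

One application of step 2 or step 3 is called an *elementary update*. By Lemmas 3.1 and 4.2, $x_k\in\mathcal E(\hat x_k,S_k)$ for all $k$.

### 5.2 Algorithm properties

The information received between times $j$ and $k$ is described by the inequality
$$\|\Phi_{k,j}x\|\le\alpha\|x\|+D\sum_{i=j+1}^k\|F_i^T\Phi_{i,j}x\|\qquad\text{for all }x\in\mathbb R^n.\tag{6}$$

**Definition 5.1.** Let $0\le\chi<1$. The system is *$\chi$-detectable* if there are $h\ge1$ and $D$ such that (6) holds for all $j\ge0$, with $k=j+h$ and $\alpha=\chi^h$. It is *uniformly detectable* if it is $\chi$-detectable for some $\chi<1$.

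This is a quantitative form of the notion of Anderson and Moore [13]. Uniform observability of $\{A_k,F_k^T\}$ implies $0$-detectability. For a constant pair, any $\chi<1$ larger than the moduli of the unobservable eigenvalues is admissible.

Set $N:=m+p$ for the volume prediction and $N:=p$ for the trace prediction.

**Lemma 5.1.** Suppose that (6) holds on one window of length $h=k-j$, and let $\bar b:=\max_{j<i\le k}b_i$. For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,h,D,a,n,m,p$, such that the following hold.

1. With the volume correction,
$$\rho_k\le(\sqrt n\,\kappa^{Nh}\alpha+\varepsilon)\rho_j+C\bar b.$$
If the prediction also minimizes the volume, $\varepsilon=0$ is allowed.
2. With the trace correction and $\alpha=0$, $\;\rho_k\le\varepsilon\rho_j+C\bar b$.

**Proof.** cf. Appendix C.1. ∎

### 5.3 Stability analysis

**Definition 5.2.** The process noise bound is *persistent* if there are $l\ge1$ and $\underline r>0$ such that any $l$ consecutive matrices $R_k$ contain a column of norm at least $\underline r$.

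The system is *regular* if

- $b:=\sup_kb_k<\infty$;
- all measurements are two-sided, with $\|f\|=1$ and $\gamma\ge\underline\gamma>0$;
- it is uniformly controllable: for some $l\ge1$ and $\underline w>0$, and all $j\ge0$,
$$\sum_{i=j}^{j+l-1}\Phi_{j+l,i+1}R_iR_i^T\Phi_{j+l,i+1}^T\ge\underline wI.\tag{7}$$

Taking traces in (7) shows that a regular system has a persistent process noise bound.

**Theorem 5.2.** Under Assumptions 2.1, consider any of the following cases.

| Case | Prediction | Correction | Hypothesis |
|---|---|---|---|
| (a) | volume | volume | $\chi$-detectable with $\chi<(1-1/q)^{(m+p)/2}$ |
| (b) | trace | volume | $\chi$-detectable with $\chi<(1-1/q)^{p/2}$ |
| (c) | either | trace | $0$-detectable |
| (d) | trace | trace | regular and uniformly detectable |

1. There are $C$ and $\lambda\in(0,1)$, depending only on $n$ and on the constants in the hypotheses, such that
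$$\rho_k\le C\Big(\lambda^k\rho_0+\sum_{i=1}^k\lambda^{k-i}b_i\Big)\qquad\text{for all }k.\tag{8}$$
In particular, if $b_k$ is bounded, so are the axes, the trace and the pseudo-volume of the ellipsoid.

2. Suppose also that $b_k$ is bounded and that the process noise bound is persistent. Then the estimation error is exponentially ISS:
$$\|\tilde x_k\|\le C'\Big(\lambda'^{\,k}\|\tilde x_0\|+\sum_{i=1}^k\lambda'^{\,k-i}\eta_i\Big)\qquad\text{for all }k.\tag{9}$$
The constants $C'$ and $\lambda'\in(0,1)$ depend in addition on $S_0$, $\sup_kb_k$, $l$ and $\underline r$.

**Proof.** cf. Appendix C.2. ∎

**Remark 5.1.** Unlike [1, Theorem 5.4], cases (a)–(c) require neither invertibility nor controllability, and equalities count as observations. Two restrictions are added, and no estimator can avoid them.

First, one-sided measurements may be present in (a)–(c), but they do not count in $F_k$. Their boundaries may be too far away to carry any information.

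Second, the windows have bounded length. Indeed, the system $x_k=x_{k-1}+w_{k-1}$, measured at times $2^i$, is sporadically observable in the sense of [1], yet its exact feasible sets are unbounded. When the gaps are unbounded, Lemma 5.1 still applies to each window, with a constant that depends on the window.

**Remark 5.2.** Persistence cannot be dropped from point 2. If $A_k=I$, $R_k=0$ and all strips contain the initial ellipsoid, the estimate never moves.

If an estimate satisfying the current constraints (2) is wanted, one can output the Euclidean projection of $\hat x_k$ onto them. This does not increase $\|\tilde x_k\|$.

### 5.4 Sharpness of the conditions

**Theorem 5.3.** All the examples below satisfy Assumptions 2.1 and have bounded $b_k$.

1. *The thresholds of (a) and (b) cannot be raised.* Let $n=q\ge2$ and $m,p\ge1$, and let $\chi<1$ exceed the threshold. There is a time-invariant $\chi$-detectable system, with $A$ invertible and $\|A\|=\chi$, on which the ellipsoids have full rank and $\rho_k$ grows exponentially.

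2. *In (c), $0$ cannot be replaced by any $\chi\in(0,1)$.* There is a planar system with $A^2=\chi^2I$, $R=I$ and the single constraint $\mathbf i_1^Tx_k\ge0$, on which the trace correction makes $\rho_k$ grow exponentially. This holds for either prediction, from a suitable initial ellipsoid.

3. *In (c), the bound can be doubly exponential in the window length.* For each $h\ge2$ there is a planar system, $0$-detectable with window $2h$ and $D=8^{2h}$, with $A=8I$ and $b_k=1$, on which the trace correction gives
$$\limsup_k\rho_k\ge2^{2^{h-1}-1}.$$
On the same system, the volume correction gives $\rho_k\le4h\cdot128^h$ for $k\ge2h$.

4. *In (d), detectability is necessary.* If a regular system is not uniformly detectable, its exact feasible sets are not uniformly bounded for noise-free data.

5. *The rule $\beta_\varsigma$ ensures neither (8) nor (9).* There is a run with $A_k=R_k=F_k=I_2$ and $\eta_k=0$, in which $\rho_k\to\infty$ and $\tilde x_k$ is a nonzero constant.

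**Proof.** cf. Appendix C.3. ∎

**Remark 5.3.** The thresholds are sharp over the class of systems, not for each individual system, and the case where $\chi$ equals the threshold is not treated. The examples of points 2 and 5 satisfy the hypotheses of [1, Theorem 5.4]. They contradict its points 1 and 2, respectively.

## A Proofs of the results of section 3

**Proof of Lemma 3.1.** The case $S=0$ is immediate, so let $S\ne0$.

*Trace prediction.* Minimizing $\rho^2/(1-t)+\|r\|^2/t$ gives the stated $t$ and $\rho_+$. The matrix $S_+-S\ge0$ has trace $2\rho\|r\|+\|r\|^2$, which gives the inclusion. The bounds on $t$ and $\rho_+$ in point 3 follow.

*Volume prediction.* The range of $S_+$ does not depend on $t$. Let $\ell$ be its dimension. If $\ell=1$, the two predictions coincide and return the exact sum. Otherwise $\ell\ge q$.

Differentiating the logarithm of the pseudo-determinant gives
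$$\frac{\operatorname{tr}(S_+^\dagger S)}{(1-t)^2}=\frac{r^TS_+^\dagger r}{t^2}.$$
Since $\operatorname{tr}(S_+^\dagger S)/(1-t)+r^TS_+^\dagger r/t=\ell$, both sides equal $\ell$. Moreover, $S_+\ge rr^T/t$ implies $r^TS_+^\dagger r\le t$. Therefore
$$r^TS_+^\dagger r=\ell t^2,\qquad t\le1/\ell.\tag{10}$$

A point of $\mathcal E(S_+)$ has the form $Su/(1-t)+(r^Tu/t)\,r$, with $u^TS_+u\le1$. Since $u^TSu\le1-t$, the first term lies in $(1-t)^{-1/2}\mathcal E(S)\subset\kappa\,\mathcal E(S)$. By (10), $|r^Tu|\le\sqrt\ell\,t$. This proves point 2.

Next, $\ell t^2=r^TS_+^\dagger r\ge\|r\|^2/\rho_+^2$ gives the bound on $t$. Hence $\rho_+^2\le2\rho^2+\sqrt n\|r\|\rho_+$, which gives the bound on $\rho_+$.

*Both predictions.* By the Cauchy–Schwarz inequality,
$$|u^T(e+rw)|\le\sqrt{\mathcal V_S(e)\,u^TSu}+|w||u^Tr|\le\sqrt{(1-t)\mathcal V_S(e)+tw^2}\,\sqrt{u^TS_+u}.\qquad∎$$

## B Proofs of the results of section 4

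Outside the degenerate cases, $g>0$ and $\ell:=\operatorname{rank}S\ge2$. Let
$$\nu:=\|\varphi\|^2,\qquad \omega:=\operatorname{tr}S_\perp>0,\qquad \sigma':=\frac{d\sigma}{d\beta}=\frac{g^2}{(1-\beta)^2}-d^2 .$$
From these formulas and the identity $\sigma(1-\beta)=g^2+(1-\beta)(1-g^2-\beta d^2)$,
$$g^2\le\sigma(1-\beta)\le1,\qquad(1-\beta)^2\sigma'\le g^2,\qquad\sigma-1\le\beta(1-\beta)\sigma'.\tag{11}$$

The volume criterion is proportional to $\sigma^\ell(1-\beta)$, and the trace criterion is $\rho_+^2=\sigma(\omega+(1-\beta)\nu)$. Both tend to infinity as $\beta\to1$. At a minimizer,
$$\ell(1-\beta)\sigma'\ge\sigma\quad\text{(volume)},\tag{12}$$
$$\sigma'\big(\omega+(1-\beta)\nu\big)\ge\sigma\nu\quad\text{(trace)},\tag{13}$$
with equality if $\beta>0$. Inequality (13) can also be written $\sigma'\rho_+^2\ge\sigma^2\nu$. Finally, $f^TS_+f=\sigma(1-\beta)\theta$, because $S_\perp f=0$.

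### B.1 Proof of Lemma 4.1

In the degenerate cases, $S_+\le S$ and $f^TS_+f=g^2\theta\le\min(\gamma^2,\gamma\rho)$. This gives all the claims, with (5) following from (14) below. Consider now the other cases.

1. By (11) and (12), $\sigma(1-\beta)\le\ell g^2$, so $f^TS_+f\le n\gamma^2$. If $\beta=0$, then $S_+=S$. If $\beta>0$, then $\sigma-1\le\beta\sigma/\ell$, so $\sigma\le\ell/(\ell-1)\le\kappa^2$. Since $S_+\le\sigma S$, the claim follows.

2. The value $\beta=0$ is admissible, so $\rho_+\le\rho$. By (11) and (13), $\sigma^2(1-\beta)^2\nu\le g^2\rho_+^2$. As $\theta=(f^T\varphi)^2\le\nu$, we get $(f^TS_+f)^2\le g^2\theta\rho_+^2\le\gamma^2\rho^2$.

   If $\beta>0$, then (11) and equality in (13) give
$$(\sigma-1)(\omega+(1-\beta)\nu)\le(1-\beta)\sigma\nu.$$
Hence $(\sigma-1)\omega\le(1-\beta)\nu\le\nu/\sigma$, and so $\sigma\le1+\sqrt{\nu/\omega}$. This bound also holds if $\beta=0$.

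   It follows that $S_+\le S+\sqrt{\nu/\omega}\,S_\perp$. For $\|u\|=1$, we have $u^TSu\le\rho\sqrt{u^TSu}$ and $u^TS_\perp u\le\sqrt\omega\sqrt{u^TSu}$. Since $\nu\le\rho^2$,
$$u^TS_+u\le2\rho\sqrt{u^TSu}\le\Big(K\sqrt{u^TSu}+\frac\rho{2K}\Big)^2.\tag{14}$$
This is (5), expressed with support functions. ∎

### B.2 Proof of Lemma 4.2

If the ellipsoid lies inside the measurement set, it is unchanged and there is nothing to prove. Otherwise, let
$$V:=\mathcal V_S(x-c),\qquad \eta^2:=\max(V,v^2)\le1,\qquad s:=f^T(x-c)/\sqrt\theta,$$
so that $|s|\le\eta$. Write $V_+:=\mathcal V_{S_+}(x-c_+)$.

We first show that $|s-d|\le\eta g$. For a one-sided measurement, $\eta=1$ and this is clear. For a two-sided one, consider a point of an interval, at distances $L$ and $L'$ from its ends. It lies within $\eta$ half-widths of the midpoint exactly when
$$(1-\eta)L\le(1+\eta)L'\quad\text{and}\quad(1-\eta)L'\le(1+\eta)L.$$
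These inequalities hold for $f^Tx$ in each of the two intervals being intersected. They are preserved by taking the smaller $L$ and the smaller $L'$, so they hold in the clipped interval.

Write $x-c=S^{1/2}z$ with $\|z\|^2=V$, and split $z$ along $S^{1/2}f$ and its orthogonal complement. This gives $x-c=s\varphi+e_\perp$, where $(u^Te_\perp)^2\le(V-s^2)\,u^TS_\perp u$ for all $u$. By the Cauchy–Schwarz inequality,
$$\sigma V_+\le V-s^2+\frac{(s-\beta d)^2}{1-\beta}=V+\frac{\beta(s-d)^2}{1-\beta}-\beta d^2\le\eta^2\sigma .$$

It remains to check the degenerate cases. If $g=0$, then $s=d$, and either $x=c_+$ or $V_+\le(V-d^2)/(1-d^2)\le V$. If $S_\perp=0$ and $g>0$, then $V_+=(s-d)^2/g^2\le\eta^2$. ∎

### B.3 Proof of Lemma 4.3

We first prove point 2, together with
$$g\ge\min(\varepsilon/4,\ \underline\gamma/\sqrt\theta),\qquad S_+\ge\tfrac\varepsilon2\,(S_\perp+g\varphi\varphi^T).\tag{15}$$

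Since $\gamma>0$, the case $g=0$ would give $|d|=1$ and $S_+=0$, which is excluded. If $S_\perp=0$, then $g^2\ge\varepsilon$ and these claims are immediate. Consider the remaining cases.

If the strip was not clipped, then $g=\gamma/\sqrt\theta$. If it was clipped, then $|d|=1-g$, and the admissible value $\beta=1-g$ gives $\sigma=4g-4g^2+g^3\le4g$. By optimality, $\varepsilon\le4g$. This proves the first part of (15).

If $\beta=0$, then $S_+=S$ and the other two claims hold. If $\beta>0$, equality in (13) gives
$$\frac{g^2}{(1-\beta)^2}=d^2+\frac{\sigma^2\nu}{\rho_+^2},\qquad\text{hence}\qquad \frac g{1-\beta}\le1+\frac{\sigma}{\sqrt\varepsilon}.$$
Thus $\sigma\le1+g^2/(1-\beta)\le1+g+g\sigma/\sqrt\varepsilon$, which proves point 2. Also $\sigma\ge\rho_+^2/\rho^2\ge\varepsilon$, so $g/(1-\beta)\le2\sigma/\varepsilon$. This completes (15).

For point 1, let $w:=f^TWf\le\bar w$. Since $\theta\ge sw$, (15) gives
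$$g\theta\ge c_0\sqrt s\,w,\qquad c_0:=\min(\varepsilon/4,\ \underline\gamma/\sqrt{\bar w}).$$
For any $u$, put $z:=\varphi^Tu/\sqrt\theta$. Then
$$\begin{aligned}u^T(S_\perp+g\varphi\varphi^T)u&=(u-zf)^TS(u-zf)+g\theta z^2\\&\ge c_0\sqrt s\,\big((u-zf)^TW(u-zf)+z^2f^TWf\big)\ge\tfrac{c_0}2\sqrt s\,u^TWu .\end{aligned}$$
Take $c_1:=\varepsilon c_0/4$. ∎

### B.4 Proof of Lemma 4.4

Here $\nu=X^2$, $\omega=Y^2$, $X_+^2=\sigma(1-\beta)X^2$ and $Y_+^2=\sigma Y^2$. The bounds on $X_+$ follow from (11), and $\sigma\le1+X/Y$ was shown in B.1. By (13),
$$\sigma'Y^2/X^2\ge\sigma-(1-\beta)\sigma'=1-g^2+(1-2\beta)d^2\ge\tfrac38 .$$
Hence $g/(1-\beta)\ge\sqrt{\sigma'}\ge X/(2Y)$. By (11), $\sigma\ge g^2/(1-\beta)\ge X/(8Y)$. ∎

## C Proofs of the results of section 5

### C.1 Proof of Lemma 5.1

**A backward estimate.** Number the elementary updates of the window $\iota=1,\dots,J$, *from the last to the first*. Thus $J\le h(m+p)$. Suppose that update $\iota$ satisfies
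$$\mathcal E(S_+)\subset K_\iota\,\mathcal E(S)\oplus\delta_\iota\mathcal B,\qquad K_\iota\ge1,$$
and that each two-sided measurement gives $f^TS_+f\le y^2$. Let
$$\Lambda_0:=1,\qquad\Lambda_\iota:=K_1\cdots K_\iota,\qquad\Delta:=\sum_\iota\Lambda_{\iota-1}\delta_\iota.$$
We claim that
$$\rho_k\le\sqrt n\,\big(\alpha\Lambda_J\rho_j+Dhp\,\Lambda_Jy+(1+Dhp)\,a^h\Delta\big).\tag{16}$$

Take $z\in\mathcal E(S_k)$ and follow it backwards through the window. At update $\iota$, a point of $\Lambda_{\iota-1}\mathcal E(S_+)$ lies within $\Lambda_{\iota-1}\delta_\iota$ of a point of $\Lambda_\iota\mathcal E(S)$. At a multiplication by $A$, a point of $\Lambda\mathcal E(ASA^T)$ is the image of a point of $\Lambda\mathcal E(S)$, even if $A$ is singular.

The construction ends with some $z_j\in\Lambda_J\mathcal E(S_j)$. Every point constructed at time $i$ lies within $a^h\Delta$ of $\Phi_{i,j}z_j$. The point $z'$ that immediately follows a two-sided measurement satisfies $|f^Tz'|\le\Lambda_Jy$. Therefore
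$$\|F_i^T\Phi_{i,j}z_j\|\le p(\Lambda_Jy+a^h\Delta),\qquad\|z\|\le\|\Phi_{k,j}z_j\|+a^h\Delta .$$
Applying (6) to $z_j$ and maximizing over $z$ gives (16).

**A priori bounds.** By Lemmas 3.1 and 4.1, every elementary update satisfies $\rho_+\le\sqrt2\rho+\sqrt n\,\bar b$. So all matrices computed in the window satisfy
$$\rho(S)\le M:=C_0(\rho_j+\bar b),\tag{17}$$
where $C_0\ge1$ depends only on $h,a,n,m,p$.

By the same lemmas, we may take $y:=\sqrt{3nM\bar b}$, and $\delta_\iota:=y$ for each generator. For every $\varepsilon'>0$,
$$y\le\varepsilon'M+n\bar b/\varepsilon'.\tag{18}$$

**Volume correction.** For a measurement, take $K_\iota=\kappa$ and $\delta_\iota=0$. For a generator, take $K_\iota=\kappa$ under the volume prediction and $K_\iota=1$ under the trace prediction. Then $\Lambda_J\le\kappa^{Nh}$ and $\Delta\le J\Lambda_Jy$. Point 1 follows from (16)–(18) with $\varepsilon'$ small.

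Under the volume prediction one may take $y=\sqrt n\,\bar b$ instead, which gives $\varepsilon=0$.

**Trace correction.** Fix $\zeta\in(0,\frac12]$ and take $K_\iota:=\Lambda_{\iota-1}/\zeta\ge2$ for every update. Then $\Lambda_\iota=\zeta^{1-2^\iota}$.

For a measurement, (5) allows $\delta_\iota=M/(2K_\iota)$, so that $\Lambda_{\iota-1}\delta_\iota=\zeta M/2$. Hence $\Delta\le J(\zeta M+\Lambda_Jy)$. Since $\alpha=0$, (16) gives
$$\rho_k\le C_1(\zeta M+\Lambda_Jy),$$
with $C_1$ independent of $\zeta$. Choose $\zeta$ so that $C_0C_1\zeta\le\varepsilon/2$. Then choose $\varepsilon'$ in (18) so that $C_0C_1\Lambda_J\varepsilon'\le\varepsilon/2$. This proves point 2. ∎

### C.2 Proof of Theorem 5.2

**Point 1.** It suffices to find $H$ and $C$ such that
$$\rho_{j+H}\le\tfrac12\rho_j+C\max_{j<i\le j+H}b_i\qquad\text{for all }j.\tag{19}$$
Iterating (19), and using (17) for the initial incomplete window, then gives (8) with $\lambda=2^{-1/H}$.

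Concatenating windows shows that $h$ in Definition 5.1 can be replaced by any multiple of $h$.

*Cases (a)–(c).* In (a) and (b), $\chi\kappa^N<1$. Choose a multiple $H$ of $h$ with $\sqrt n(\chi\kappa^N)^H\le\frac14$, and apply point 1 of Lemma 5.1 with $\varepsilon=\frac14$. In (c), apply point 2 of that lemma with $\varepsilon=\frac12$.

*Case (d).* Choose $h$ so that $\alpha=\chi^h$ satisfies $4\sqrt n\,a^l\alpha\le\frac14$, and put $H:=l+h$. We show that $\rho_{j+H}\le\rho_j/2$ whenever $\rho_j\ge\rho^*$, for a sufficiently large constant $\rho^*$. Suppose, on the contrary, that $\rho_j\ge\rho^*$ and $\rho_{j+H}>\rho_j/2$.

*Step 1: the trace does not collapse.* Let $G:=a^H(1+Hmb)$. Under the trace rules, if $S'$ is computed after $S$ within the window, then $\rho(S')\le G(\rho(S)+1)$. If $\rho^*\ge4G$, every matrix of the window therefore satisfies
$$\rho_j/(4G)\le\rho(S)\le2G\rho_j .$$
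So Lemma 4.3 applies to every correction, with $\varepsilon=(8G^2)^{-2}$.

*Step 2: all axes become long.* Start an auxiliary matrix at $W=0$ at time $j$. Replace it by $AWA^T$ at each multiplication and by $W+rr^T$ at each generator, and leave it unchanged at corrections. Throughout the window, $W\le\bar wI$ for a constant $\bar w$.

Initially $S\ge sW$, with $s=\rho_j/(4Gb)$. Multiplications preserve this inequality. So do generators, because $S_+\ge S+rr^T/t$ and $1/t=\rho_+/\|r\|\ge\rho_j/(4Gb)$. As long as $s\ge1$, a correction preserves it with $s$ replaced by $c_1\sqrt s\le s$.

There are at most $Hp$ corrections. Hence, for large $\rho^*$, we have $S\ge s^*W$ throughout the window, where $s^*\to\infty$ as $\rho^*\to\infty$.

*Step 3: the later corrections hardly inflate.* At each measurement after time $j+l$, (7) gives $W\ge\underline wI$. Thus $\theta\ge s^*\underline w$ and $g\le b/\sqrt{s^*\underline w}$. For large $\rho^*$, point 2 of Lemma 4.3 gives $S_+\le K^2S$, with $K\ge1$ and $K^{hp}\le2$.

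Apply (16) between times $j+l$ and $j+H$, with $K_\iota=K$ for measurements and $K_\iota=1$ for generators. Then $\Lambda_J\le2$. By Lemmas 3.1 and 4.1, $y$ and $\Delta$ are at most a constant times $\sqrt{\rho_j}$. Moreover, $\rho_{j+l}\le a^l(\rho_j+lmb)\le2a^l\rho_j$. Thus, for large $\rho^*$,
$$\rho_{j+H}\le4\sqrt n\,a^l\alpha\,\rho_j+C\sqrt{\rho_j}\le\rho_j/2,$$
a contradiction.

We conclude that $\rho_{j+H}\le\rho_j/2+G(\rho^*+1)$ for all $j$. By persistence, the maximum in (19) is at least $\underline r$, so (19) follows.

**Point 2.** By (8) and (17), all computed matrices satisfy $\rho(S)\le\bar\rho$ for a constant $\bar\rho$. By Lemma 3.1, each generator of norm at least $\underline r$ has
$$t\ge t_0:=\min\{\tfrac12,\ \underline r/(\sqrt n\bar\rho)\}.$$

Fix $j$, let $\eta:=\max_{j<i\le j+l}\eta_i$, and follow the value $V$ of $\mathcal V_S$ at the current error. By Lemmas 3.1 and 4.2 and item 4 of §1, no operation between times $j$ and $j+l$ increases $\max(V-\eta^2,0)$. At least one operation multiplies it by at most $1-t_0$. With $V_k:=\mathcal V_{S_k}(\tilde x_k)$, this gives
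$$V_{j+l}\le(1-t_0)V_j+\eta^2,\qquad V_i\le V_j+\max_{j<i'\le i}\eta_{i'}^2\quad(i>j),$$
where the second inequality follows in the same way on any window.

Take square roots and iterate. Since $\|\tilde x_k\|^2\le\bar\rho^2V_k$ and $V_0\le\|S_0^{-1}\|\,\|\tilde x_0\|^2$, we obtain (9). ∎

### C.3 Proof of Theorem 5.3

In points 1–3, take $x_k\equiv0$, $\hat x_0=0$ and $\tau_k=0$.

**Point 1.** For small $\varepsilon>0$, take $S_0=I$ and $A=\operatorname{Diag}(\varepsilon^m,\chi,\dots,\chi)$. At each time, use

- the generators $r_i=\varepsilon^{m-i}\mathbf i_1$, for $i=1,\dots,m$;
- the strips $|\mathbf i_1^Tx|\le\varepsilon^i$, for $i=1,\dots,p$.

The system is $\chi$-detectable because $\|A\|=\chi$. All centers are zero, and all shape matrices have the form $\operatorname{Diag}(s,z,\dots,z)>0$. Assume inductively that $s\le1$ at the start of a time step.

Under the volume prediction, (10) gives $s_+=\|r\|^2/(nt^2)\ge n\|r\|^2$. Dividing the first diagonal entry of (3) by $s_+$ yields
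$$1-nt=\frac{s}{(1-t)s_+}\le\frac{s}{\|r\|^2}.$$
The inequality $s\le4n\varepsilon^2\|r\|^2$ holds for the first generator. It implies $nt\ge1-4n\varepsilon^2\ge\frac12$, hence $s_+\le4n\|r\|^2$. So it also holds for the next generator. Each generator therefore multiplies $z$ by $1/(1-t)=\kappa^2-O(\varepsilon^2)$. The trace prediction does not decrease $z$.

Both predictions end with $s\ge1$, so the first strip has $d=0$ and $g^2\le\varepsilon^2<1/n$. By (12), $\beta>0$ and $\sigma(1-\beta)=ng^2$. Since $\sigma=1-g^2+g^2/(1-\beta)$, we obtain
$$s_+=n\gamma^2,\qquad\sigma=\kappa^2(1-g^2).$$
Each following strip again has $g^2\le\varepsilon^2$, and the step ends with $s=n\varepsilon^{2p}\le1$.

Thus each time step multiplies $z$ by at least $\chi^2\kappa^{2N}-O(\varepsilon^2)$, uniformly in time. This factor exceeds $1$ for small $\varepsilon$.

**Point 2.** Let
$$A:=\begin{pmatrix}0&L\\\chi^2/L&0\end{pmatrix},\qquad L:=2^{11}/\chi^2,\qquad\Omega:=(L/\chi)^{4/3}>2^{14}.$$
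Since $A^2=\chi^2I$, the system is $\chi$-detectable. We show by induction that, just before each correction, $S=\operatorname{Diag}(X^2,Y^2)$ and the center $(c_1,c_2)$ satisfy
$$2^{-9}\Omega\le X/Y\le2^9\Omega,\qquad|c_1|\le X/2,\qquad X^2Y\ge\Pi,\tag{20}$$
where $\Pi$ is a sufficiently large constant.

The clipped interval is $[0,c_1+X]$, so $g\in[\frac14,\frac34]$ and $d=1-g$. Lemma 4.4 applies. Since $X/Y\ge32$, it gives
$$\sqrt{Y/(8X)}\le Y_+/X_+\le\sqrt{32Y/X},\qquad Y_+\ge2Y\ge2|c_2| .$$
The last inequality uses the fact that the ellipsoid contains the origin. The correction does not change $c_2$.

After multiplication by $A$, the semi-axes are $X'=LY_+$ and $Y'=\chi^2X_+/L$, and the first coordinate of the center is $Lc_2$. Hence
$$2^{-6}\Omega\le X'/Y'\le2^7\Omega,\qquad|Lc_2|\le X'/2,\qquad X'^2Y'\ge\frac{L\chi^2}{32}X^2Y=64X^2Y.$$

The generators $\mathbf i_1,\mathbf i_2$ keep the matrix diagonal and leave the center unchanged. The ratio $X'/Y'$ lies in a fixed compact subset of $(0,\infty)$. So, if $\Pi$ is large, Lemma 3.1 shows that together they multiply each semi-axis by a factor in $[1,4]$, under either prediction.

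Thus (20) holds again, and $X^2Y$ has grown by a factor of at least $64$. To start the induction, take a large diagonal $S_0$ such that the semi-axes of $\mathcal E(AS_0A^T)$ have ratio $\Omega$.

**Point 3.** Take $S_0=I$ and no process noise. Assign the two coordinate axes alternately to the times $0,h,2h,\dots$. At each positive multiple of $h$, impose $|\mathbf i^Tx|\le1$, where $\mathbf i$ spans the assigned axis.

At any other time, let $\mathbf i$ span the axis that was *not* assigned most recently. Let $X$ be the semi-axis along $\mathbf i$ returned by the trace estimator at the previous time, and impose $|\mathbf i^Tx|/(4X)\le1$. This defines one fixed sequence of measurements. The measurements at multiples of $h$ give (6) with $\alpha=0$ and $D=8^{2h}$, on every window of length $2h$.

In the trace run, $d=0$ throughout, so $\sigma\ge1$. By (11), both semi-axes stay at least $1$, and hence $\|f\|\le1$. Let $z_i$ be the smaller semi-axis at time $ih-1$. At time $ih$, the measured semi-axis satisfies $Y\ge1$, and the other satisfies $X\ge8z_i$.

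Each of the next $h-1$ measurements has $g=\frac12$. Lemma 4.4, applied to the semi-axes $8X$ and $8Y$, gives $X_+\ge2X$ and $Y_+^2\ge8XY\ge2z_iY$. Therefore
$$z_{i+1}\ge(2z_i)^{1-2^{1-h}},\qquad\text{so}\qquad\liminf_i\log_2z_i\ge2^{h-1}-1 .$$

For the volume correction, apply (16) on a window of length $2h$, with $\alpha=\Delta=0$, $y=\sqrt2$ and $\Lambda_J\le2^h$. This gives $\rho_k\le4h\cdot128^h$.

**Point 4.** The proof adapts the classical argument, going back to Perron, that derives exponential decay from bounded responses.

Take the data generated by $x_0=\hat x_0$, $w=0$ and $v=0$, and suppose that the exact feasible sets have uniformly bounded diameter. Let $\xi_0=0$ and $\xi_{i+1}=A_i\xi_i+R_iw_i$. If $\|w_i\|_\infty\le1$ and $\|F_i^T\xi_i\|\le\underline\gamma$ up to time $k$, then $x_k+\xi_k$ is feasible. By homogeneity, for arbitrary $w$,
$$\|\xi_k\|\le C\max_{i\le k}\{\|w_{i-1}\|_\infty,\ \|F_i^T\xi_i\|\}.$$

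Let $j\ge l$. Consider a sequence with $z_i=0$ for $i\le j$, and $z_i=A_{i-1}z_{i-1}+d_i$ for $j<i\le k$. By (7), the vector $d_i$ can be reached at time $i$, from zero at time $i-l$, with inputs of size $O(\|d_i\|)$.

Adding these inputs gives a trajectory $\xi$ for which $w_i$ and $\xi_i-z_i$ are $O(\max_i\|d_i\|)$, because at most $l$ transfers are in progress at any time. Hence, for a constant $C_2$ independent of $j$ and $k$,
$$\|z_k\|\le C_2\max_{j<i\le k}\{\|d_i\|,\ \|F_i^Tz_i\|\}.\tag{21}$$

Fix $x$ and $h$, and let $Y:=\max_{j<i\le j+h}\|F_i^T\Phi_{i,j}x\|$. Applying (21) to $z_i=\Phi_{i,j}x$, $i>j$, gives
$$\|\Phi_{i,j}x\|\le C_2(a\|x\|+Y)\qquad\text{for }j<i\le j+h.$$
Now apply (21) to $z_i=\frac{i-j}h\Phi_{i,j}x$, for which $d_i=\Phi_{i,j}x/h$. This gives
$$\|\Phi_{j+h,j}x\|\le C_2^2(a\|x\|+Y)/h+C_2Y.$$

For arbitrary $j\ge0$, apply this estimate at time $j+l$ to the vector $\Phi_{j+l,j}x$. We obtain (6) on all windows of length $l+h$, with $\alpha=C_2^2a^{l+1}/h$. For large $h$ this is less than $1$, so the system is uniformly detectable.

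**Point 5.** Take $\hat x_0=0$, $S_0=I$, $\tau_k=0$ and $x_k\equiv(\frac12,\frac12)^T$. At each time, bound each coordinate by the interval $[-\frac12,\frac32]$. Then $\eta_k=0$.

By induction, the predicted ellipsoid at time $k$ is centered at zero and has $\sqrt\theta\ge k+1$ in both coordinate directions. No clipping occurs, and $|d|=g/2$, so $\beta_\varsigma=0$. Hence $\tilde x_k=(\frac12,\frac12)^T$ and $\rho_k\ge k+1$ for all $k$. ∎
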